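\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\stay}{\mathrm{stay}}
\newcommand{\move}{\mathrm{move}}
\newcommand{\bF}{\bar F}

\title{Composite Loss Functions are Hard: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the adversarial bandit problem in which the player pays the
\emph{minimum}, or the \emph{maximum}, of the values of its last two actions.
Dekel, Ding, Koren and Peres showed that its minimax regret is
$\widetilde\Omega(T^{2/3})$. We give a short, self-contained proof of their
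theorem. It rests on one observation: if an independent copy of a suitable
three-state Markov chain is added to each action, then a switch costs a constant
in expectation, whatever the player has seen. One argument handles both the
minimum and the maximum, and with $k$ actions it gives the stronger bound
$\Omega\big(k^{1/3}(T/\log T)^{2/3}\big)$.
\end{abstract}

\section{Introduction}

An online learning problem is a game of $T$ rounds with an action set
$[k]=\{1,\ldots,k\}$; we assume that $2\le k\le T$. Before play begins, an
adversary fixes loss functions $f_t:[k]^t\to[0,1]$. On round $t$ the player picks
an action $X_t$, possibly at random, and pays $f_t(X_{1:t})$, where $X_{1:t}$
stands for $(X_1,\ldots,X_t)$. Under \emph{bandit feedback}, this payment is all
that the player sees. Performance is measured by the \emph{policy regret} of
\citet{ADT12},
\[
R~=~\sum_{t=1}^T f_t(X_{1:t})-\min_{x\in[k]}\sum_{t=1}^T f_t(x,\ldots,x)~,
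\]
and the \emph{minimax regret} is the best bound on $\E[R]$ that a player can
guarantee against all the loss sequences in a given class.

\paragraph{Easy and hard problems.}
When $f_t$ depends only on the current action, the minimax regret is
$\widetilde\Theta(\sqrt T)$ \citep{ACFS02}, and problems with this rate are
called \emph{easy}. Charging one unit for each change of action raises the rate
to $\widetilde\Theta(T^{2/3})$, and such problems are called \emph{hard}. The
upper bound, which holds for all adversaries of bounded memory, is due to
\citet{ADT12}. The lower bound was proved by \citet{CDS13} for unbounded losses
and by \citet{DDKP14a} for bounded ones. Recently, \citet{Gan26} showed that the
exact rate with switching costs is $(T/\log T)^{2/3}$ for fixed $k$.

\paragraph{Composite losses.}
\citet{DDKP14b} found hard problems that have no explicit charge for switching.
Their adversary chooses functions $\ell_1,\ldots,\ell_T:[k]\to[0,1]$, puts
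$\ell_0\equiv0$, and uses the losses
\begin{equation}\label{eq:composite}
f_t(x_{1:t})~=~g\big(\ell_{t-1}(x_{t-1}),\,\ell_t(x_t)\big)~.
\end{equation}
The \emph{min adversary} has $g=\min$ and the \emph{max adversary} has $g=\max$.
Their main theorem is a lower bound of $\widetilde\Omega(T^{2/3})$, which holds
even if the player is shown $\ell_t(X_t)$ after round $t$. We work in this more
generous feedback model too. It covers bandit feedback, since the player can
evaluate Eq.~\eqref{eq:composite} from the values it is shown.

The proof of \citet{DDKP14b}, the only earlier one we know of, starts from the
hard instance for switching costs and uses $g$ to imitate the charge for a
switch. It does so by placing pairs of small spikes at times where the underlying
Gaussian process has a certain local shape. Since the spikes depend on the
process, the proof has to randomize the dependency structure of the process,
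modify the player, and bound the player's posterior on both the presence and the
orientation of a spike. The proof for the max adversary is omitted there.

We keep their plan of imitating a switching cost and change the mechanism. We add
to each action its own three-state Markov chain, \emph{independent of everything
else}. Independence splits the proof in two. To bound what the player learns, we
reveal the chains to it. To bound what a switch costs, we reveal the Gaussian
process, and what remains is a calculation with a $3\times3$ matrix. The only
outside facts we use are the chain rule for relative entropy and the inequalities
of Pinsker, Jensen and Chebyshev.

\paragraph{Organization.}
Sec.~\ref{sec:switching} proves the one fact that we need about the
switching-cost instance. Sec.~\ref{sec:min} proves the lower bound for the min
adversary, and Sec.~\ref{sec:max} supplies the matrix for the max adversary.
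Sec.~\ref{sec:conc} contains closing remarks.

\section{Finding the Best Action Requires Switching}\label{sec:switching}

We claim no novelty in this section. The process below is the multi-scale random
walk of \citet{DDKP14a}, and the relative entropy calculation is theirs as well.
The scale of the gap $\eps$, and the device of letting the adversary sometimes
use the instance with no best action, appear in \citet{Gan26}. Set
\[
d=\lfloor\log_2T\rfloor+1~,\qquad
\sigma=\frac1{16\sqrt d}~,\qquad
\eps=\frac1{16}\Big(\frac{k}{d^2T}\Big)^{1/3}\le\frac1{16}~.
\]
For $t\in[T]$, let $\rho(t)$ be the number obtained by clearing the lowest $1$ in
the binary expansion of $t$. Draw independent $N(0,\sigma^2)$ variables
$\xi_{1:T}$, and define $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$. Each $W_t$ is a sum
of at most $d$ of these variables, so Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\big(|W_t|>\tfrac14\big)~\le~16\,d\sigma^2~=~\tfrac1{16}~.
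\end{equation}
Independently, let $\chi$ equal $0$ with probability $\frac12$ and otherwise be
uniform on $[k]$. Define
\[
Z_t(x)~=~\clip\big(\tfrac12+W_t-\eps\,\ind{x=\chi}\big)~,
\qquad t\in[T],~x\in[k]~,
\]
where $\clip$ maps a real number to the nearest point of $[0,1]$. Thus $\chi$ is
the best action, unless $\chi=0$, in which case all the actions are alike. We
write $\Q_i$ and $\E_i$ for probability and expectation given $\chi=i$. Let $X_0$
be a dummy symbol outside $\{0,\ldots,k\}$, and let $M$ count the
\emph{switches}, that is, the rounds $t\in[T]$ with $X_t\ne X_{t-1}$.

\begin{lemma}\label{lem:info}
Let $U$ be independent of $(\chi,\xi_{1:T})$, and let each $X_t$ be a fixed
function of $U$ and $Z_1(X_1),\ldots,Z_{t-1}(X_{t-1})$. If $\E_0[M]\le\eps T$,
then $\frac1k\sum_{i=1}^k\Q_i(X_t\ne i)\ge\frac14$ for all $t\in[T]$.
\end{lemma}

\begin{proof}
Let $Y_t=W_t-\eps\,\ind{X_t=\chi}$, so that $Y_0=0$ and $X_t$ is a fixed function
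of $(U,Y_{1:t-1})$. Given $(U,Y_{1:t-1})$, the variable $Y_t$ is Gaussian with
variance $\sigma^2$. Its mean is $Y_{\rho(t)}$ under $\Q_0$, and
$Y_{\rho(t)}-\eps\big(\ind{X_t=i}-\ind{X_{\rho(t)}=i}\big)$ under $\Q_i$ for
$i\in[k]$. Let $K_i$ be the relative entropy of the law of $(U,Y_{1:T})$ under
$\Q_0$ with respect to its law under $\Q_i$. By the chain rule,
\[
\sum_{i=1}^kK_i
~=~\frac{\eps^2}{2\sigma^2}\sum_{i=1}^k\sum_{t=1}^T
\E_0\Big[\big(\ind{X_t=i}-\ind{X_{\rho(t)}=i}\big)^2\Big]
~\le~\frac{\eps^2}{\sigma^2}\sum_{t=1}^T\Q_0\big(X_t\ne X_{\rho(t)}\big)~.
\]
If $X_t\ne X_{\rho(t)}$, the interval $(\rho(t),t]$ contains a switch. These
intervals have lengths $2^j$ with $0\le j<d$, and those of length $2^j$ are
disjoint, as they end at odd multiples of $2^j$. So each switch lies in at most
$d$ of them, and the last sum is at most $d\,\E_0[M]\le d\eps T$. Therefore
$\frac1k\sum_iK_i\le d\eps^3T/(\sigma^2k)=\frac1{16}$. By the inequalities of
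Pinsker and Jensen,
\[
\frac1k\sum_{i=1}^k\Q_i(X_t=i)
~\le~\frac1k\sum_{i=1}^k\Big(\Q_0(X_t=i)+\sqrt{K_i/2}\Big)
~\le~\frac1k+\frac1{\sqrt{32}}~\le~\frac34~.\qedhere
\]
\end{proof}

\section{The Min Adversary is Hard}\label{sec:min}

We first explain the idea. Suppose that the values of each action follow an
independent copy of a stationary Markov chain that forgets its state after two
steps. A player that stays with its action sees the next step of the current
chain. A player that switches arrives at a chain that it last saw at least two
rounds ago, so it sees a fresh stationary sample. Either way, the value after
that is stationary. The decision to switch therefore affects the expected loss on
only two rounds. It suffices to find a chain for which, from every state, these
two rounds cost more after a switch.

We write $g$ for $\min$. Outside Lemma~\ref{lem:chain}, we use only that $g$ is
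nondecreasing in each argument and satisfies
\begin{equation}\label{eq:affine}
g(ca+u,\,cb+u)~=~c\,g(a,b)+u\qquad\text{for all $c>0$ and $a,b,u\in\mathbb R$}~.
\end{equation}

\subsection{The Loss Sequence}

Let $P$ be a transition matrix on a finite set of reals, with stationary
distribution $\pi$. If the player's last value was $a$ and its next value is $b$,
and it then follows the chain for one more step, its expected loss over the two
rounds is
\[
\phi(a,b)~=~g(a,b)+h(b)~,\qquad\text{where}\quad h(b)=\sum_cP(b,c)\,g(b,c)~.
\]
The two quantities to be compared are thus
\[
\stay(a)=\sum_bP(a,b)\,\phi(a,b)\qquad\text{and}\qquad
\move(a)=\sum_b\pi(b)\,\phi(a,b)~.
\]

\begin{lemma}\label{lem:chain}
There is a transition matrix $P$ on three states in $[0,5]$, with stationary
distribution $\pi$, such that
\begin{itemize}
\item[(i)] every row of $P^2$ equals $\pi$;
\item[(ii)] $\move(a)-\stay(a)\ge0.048$ for every state $a$.
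\end{itemize}
\end{lemma}

\begin{proof}
Take the states $0,1,3$, in this order, and the matrix $P$ whose rows are listed
below. Multiplying out, every row of $P^2$ equals $\pi=(0.16,\,0.48,\,0.36)$, and
$\pi P=\pi$. We have $h=(0,\,0.8,\,1.4)$, which gives the following exact values.
\[
\begin{array}{c|ccc|ccc|c|c}
a&\multicolumn{3}{c|}{P(a,\cdot)}&\multicolumn{3}{c|}{\phi(a,\cdot)}
 &\stay(a)&\move(a)\\\hline
0&0.4&0  &0.6&0&0.8&1.4&0.84&0.888\\
1&0.2&0.4&0.4&0&1.8&2.4&1.68&1.728\\
3&0  &0.8&0.2&0&1.8&4.4&2.32&2.448
\end{array}
\]
The last two columns prove (ii).
\end{proof}

Chains with property (i) are known as \emph{$1$-dependent} Markov chains; see
\citet{AGK92}.

For each action $x$, let $A_1(x),\ldots,A_T(x)$ be a Markov chain with transition
matrix $P$ and $A_1(x)\sim\pi$. The $k$ chains are independent of one another and
of $(\chi,\xi_{1:T})$. Put $\lambda=1/1000$ and $L_0\equiv0$, and define
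\[
L_t(x)~=~\tfrac18A_t(x)+\lambda Z_t(x)~\in~[0,1]~,\qquad
F_t(x_{1:t})~=~g\big(L_{t-1}(x_{t-1}),\,L_t(x_t)\big)~.
\]

\begin{theorem}\label{thm:main}
Against the random losses $F_{1:T}$, every deterministic player that observes
$L_t(X_t)$ after each round $t$ has
\[
\E[R]~\ge~\frac{\lambda\eps(T-1)}{16}-3
~=~\Omega\big(k^{1/3}(T/\log T)^{2/3}\big)~.
\]
\end{theorem}

Averaging over the coins of a randomized player shows that the same bound holds
for it, and hence holds for some fixed realization of $L_{1:T}$. So the theorem is
a lower bound on the minimax regret.

\subsection{Analysis}

Fix a deterministic player. Let $\E_A$ denote expectation over the chains alone,
with $\chi$ and $\xi_{1:T}$ held fixed, and let
\[
\bF_t(x)~=~\E_A\big[F_t(x,\ldots,x)\big]~.
\]
The next lemma says that, on average, the player faces the memoryless losses
$\bF_t$ together with a constant switching cost. We prove it in
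Sec.~\ref{sec:technical}.

\begin{lemma}\label{lem:cost}
For every value of $(\chi,\xi_{1:T})$,
\[
\E_A\Big[\sum_{t=1}^T\big(F_t(X_{1:t})-\bF_t(X_t)\big)\Big]
~\ge~2\lambda\,\E_A[M]-3~.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Comparing the player with any action $i\in[k]$, Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:regret}
\E_A[R]~\ge~\E_A\Big[\sum_{t=1}^T\big(\bF_t(X_t)-\bF_t(i)\big)+2\lambda M\Big]-3~.
\end{equation}
All the chains have the same law, so $\bF_t(x)$ depends on $x$ only through
$Z_{t-1}(x)$ and $Z_t(x)$ (only through the latter if $t=1$), and it is
nondecreasing in each of them.

If $\chi=0$, the sum in Eq.~\eqref{eq:regret} therefore vanishes, and
\begin{equation}\label{eq:null}
\E_0[R]~\ge~2\lambda\,\E_0[M]-3~.
\end{equation}
If $\chi=i$, every term of the sum is nonnegative, so $\E_i[R]\ge-3$. Moreover,
suppose that $t\ge2$, $X_t\ne i$ and $|W_{t-1}|,|W_t|\le\frac14$. Then nothing is
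clipped on rounds $t-1$ and $t$, and by Eq.~\eqref{eq:affine} the $t$-th term
equals $\lambda\eps$. Using Eq.~\eqref{eq:cheb} twice, we get
\begin{equation}\label{eq:planted}
\E_i[R]~\ge~\lambda\eps\sum_{t=2}^T\Big(\Q_i(X_t\ne i)-\frac18\Big)-3~.
\end{equation}

Now $\E[R]=\frac12\E_0[R]+\frac1{2k}\sum_{i=1}^k\E_i[R]$, and there are two
cases. If $\E_0[M]>\eps T$, then Eq.~\eqref{eq:null} and $\E_i[R]\ge-3$ give
$\E[R]\ge\lambda\eps T-3$. Otherwise, we apply Lemma~\ref{lem:info} with $U$
equal to the entire array $(A_t(x))_{t,x}$. This is allowed because $L_t(X_t)$ is
determined by $U$, $X_t$ and $Z_t(X_t)$. Averaging Eq.~\eqref{eq:planted} over
$i$ then gives $\frac1k\sum_i\E_i[R]\ge\lambda\eps(T-1)/8-3$, and the theorem
follows since $\E_0[R]\ge-3$.
\end{proof}

\subsection{The Cost of a Switch}\label{sec:technical}

We account for the switches one at a time, by a telescoping sum of the kind used
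in the performance difference lemma of \citet{KL02}.

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Throughout the proof $Z_{1:T}$ is fixed and only the chains are random. Define
the centered losses $G_t(x_{1:t})=F_t(x_{1:t})-\bF_t(x_t)\in[-1,1]$, and let
$\mu=\sum_b\pi(b)h(b)$ be the mean of $g$ on two consecutive states of the
stationary chain. Since $0\le Z_t\le1$, monotonicity and Eq.~\eqref{eq:affine}
show that for $t\ge2$ both
$F_t(x_{1:t})-\frac18g(A_{t-1}(x_{t-1}),A_t(x_t))$ and $\bF_t(x_t)-\frac18\mu$
lie in $[0,\lambda]$. Hence
\begin{equation}\label{eq:approx}
\Big|\,G_t(x_{1:t})
-\tfrac18\Big(g\big(A_{t-1}(x_{t-1}),A_t(x_t)\big)-\mu\Big)\Big|~\le~\lambda~.
\end{equation}

Let $C_s$ be the value of $\sum_{t=1}^TG_t$ on the action sequence
$(X_1,\ldots,X_{s-1},X_s,X_s,\ldots,X_s)$, which follows the player up to round
$s$ and never switches afterwards. We must bound $\E_A[C_T]$ from below. As $X_1$
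is deterministic, $\E_A[C_1]=0$. We claim that
\begin{equation}\label{eq:step}
\E_A[C_s-C_{s-1}]~\ge~2\lambda\,\E_A\big[\ind{X_s\ne X_{s-1}}\big]
\qquad\text{for }2\le s\le T-1~.
\end{equation}
Since $C_T-C_{T-1}\ge-2$, and at least $M-2$ switches occur on rounds
$2,\ldots,T-1$, summing over $s$ gives
$\E_A[C_T]\ge2\lambda(\E_A[M]-2)-2$, which implies the lemma.

To prove Eq.~\eqref{eq:step}, condition on the states $A_t(X_t)=a_t$ for all
$t<s$. These values determine the actions $X_{1:s}=x_{1:s}$. By induction on $t$,
the conditioning event is exactly $\{A_t(x_t)=a_t\text{ for all }t<s\}$, which
simply prescribes the states of independent Markov chains at fixed times.

If $x_s=x_{s-1}$ then $C_s=C_{s-1}$, so suppose that the player switches from
$x=x_{s-1}$ to $y=x_s\ne x$, and write $a=a_{s-1}$. The chain of $x$ was last
prescribed at time $s-1$. The chain of $y$ was last prescribed at time $s-2$ or
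earlier, if at all. By the Markov property and Lemma~\ref{lem:chain}(i), the
conditional laws are
\[
A_s(x)\sim P(a,\cdot)~,\qquad A_s(y)\sim\pi~,\qquad
A_{s+1}(x)\sim\pi~,\qquad A_{s+1}(y)\sim\pi~,
\]
and from time $s$ on, both chains evolve according to $P$.

Now compare $C_s$, which plays $y$ from round $s$ on, with $C_{s-1}$, which plays
$x$. Their terms with $t<s$ coincide. Each term with $t\ge s+2$ involves two
consecutive states of one stationary chain, so its conditional mean is zero by
the definition of $\bF_t$. There remain the terms $t=s,s+1$ of the two sums.
Applying Eq.~\eqref{eq:approx} to these four terms, and then
Lemma~\ref{lem:chain}(ii), we find that the conditional mean of $C_s-C_{s-1}$ is
at least
\[
\tfrac18\big(\move(a)-\stay(a)\big)-4\lambda~\ge~6\lambda-4\lambda~=~2\lambda~.
\qedhere
\]
\end{proof}

\subsection{The Max Adversary}\label{sec:max}

The function $g=\max$ is also nondecreasing and satisfies Eq.~\eqref{eq:affine},
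so only Lemma~\ref{lem:chain} has to be checked again. Take the states $0,3,5$
and the matrix below. Every row of $P^2$ equals the stationary distribution
$\pi=(0.44,\,0.32,\,0.24)$, and $h=(2,\,3.4,\,5)$.
\[
\begin{array}{c|ccc|ccc|c|c}
a&\multicolumn{3}{c|}{P(a,\cdot)}&\multicolumn{3}{c|}{\phi(a,\cdot)}
 &\stay(a)&\move(a)\\\hline
0&0.6&0  &0.4&2&6.4&10&5.20&5.328\\
3&0.4&0.4&0.2&5&6.4&10&6.56&6.648\\
5&0.2&0.8&0  &7&8.4&10&8.12&8.168
\end{array}
\]
In each row $\move(a)-\stay(a)\ge0.048$. With this chain, Theorem~\ref{thm:main}
and its proof hold word for word for the max adversary.

\section{Conclusion}\label{sec:conc}

\citet{DDKP14b} discovered that a nonlinear combining function can act as a
hidden switching cost. We have seen that, for the minimum and the maximum, a cost
of constant size can be produced by noise that is independent of the instance it
is added to. This shortens the proof, and for fixed $k$ it gives a lower bound of
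the same order as the minimax regret with explicit switching costs
\citep{Gan26}.

\citet{DDKP14b} also showed that linear combining functions are easy, and asked
which combining functions are hard. We do not settle this question. A natural
first step would be to determine the functions $g$ that admit a $1$-dependent
chain with $\move(a)>\stay(a)$ in every state.

\end{document}
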